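# The Optimal Private Effective Dimension for ReLU Regression with Noisy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Known risk bounds for differentially private ReLU regression in the overparameterized regime depend on a *private effective dimension*, computed from the covariance spectrum. Whether a better optimizer could reduce this quantity was left open. We answer the question for learners that access the data through adaptively chosen clipped sums with Gaussian noise, with any model, preconditioner, noise correlation and number of passes.

Suppose that the target excess risk is $\lambda$, the noise variance is $s\lambda$ with $s\ge1$, and $k$ eigenvalues are at least $\lambda$. If the remaining eigenvalues sum to $O(k\lambda)$, then for $\varepsilon$ below a constant and $\delta\le 1/k$ the sample complexity is

$$\widetilde\Theta\left(sk+\frac1\varepsilon\sqrt{k\sum_{i\le k}\min\Big\{\frac{s\lambda_i}{\lambda},\ s+i\Big\}}\right).$$

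Thus the cost of the $i$-th eigenvalue is capped at $s+i$. An efficient algorithm attains the bound by whitening only the top of the spectrum. For $\lambda_i=i^{-r}$ and constant $s$, the answer is $\widetilde\Theta(k^{(3r+1)/(2r+2)}/\varepsilon)$. For every $r>1$, this improves polynomially on both isotropic gradient noise and full private whitening. The results also hold for linear regression.

## 1 Introduction

Most private training follows one pattern: compute a vector from each example, clip it, sum, and add Gaussian noise. The clipping level is set by the large eigenvalues of the data covariance, while the noise does most harm along the small ones. The cost of privacy therefore depends on the whole spectrum.

Ding et al. [10] quantified this effect for ReLU regression. The privacy error of their DP-GLMtron algorithm is governed by the trace of the covariance times a private effective dimension, which can be small even when the dimension $d$ far exceeds the sample size $N$. Their matching lower bound concerns that one algorithm. Minimax lower bounds [3, 7, 11] cover all private algorithms, but they use well-conditioned data and do not see the effect.

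This leaves the main design question unanswered. A learner can spend some of its budget on learning a preconditioner, and then reshape its noise. How much of the dependence on the spectrum can be removed in this way, or in any other? Our contributions are as follows; see Table 1.

**1)** We give an algorithm, DP-PWGLMtron, whose guarantee holds for every spectrum and does not involve $d$. Its cost is governed by a *capped dimension*, in which the $i$-th eigenvalue contributes at most $s+i$.

**2)** We prove a lower bound for learners built from Gaussian-noised sums. Their queries may be arbitrary measurable functions, they may reuse examples, and they may output any predictor. Large Poisson minibatches are allowed. The two bounds agree up to logarithms whenever the eigenvalues below the target level do not dominate the effective dimension.

**3)** We obtain the exact exponent under polynomial eigenvalue decay. For linear regression, it separates noisy-gradient methods polynomially from general private algorithms at every decay rate $r>1$.

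**Table 1.** Privacy cost of reaching excess risk of order $\lambda$, up to logarithms. Here $\mu\asymp\varepsilon/\sqrt{\log(1/\delta)}$, and we assume $\sum_{i>k}\lambda_i=O(k\lambda)$. The last column takes $s=1$.

| Result | $(N\mu)^2$ | $N\mu$ for $\lambda_i=i^{-r}$ |
|---|---|---|
| Isotropic noise, bound of [10] | $k\sum_i s\lambda_i/\lambda$ | $k^{(r+1)/2}$ |
| Projection, then full whitening as in [16] | $sk^2+k^3$ | $k^{3/2}$ |
| **This work, upper and lower bound** | $k\sum_i\min\{s\lambda_i/\lambda,\ s+i\}$ | $k^{(3r+1)/(2r+2)}$ |
| Minimax lower bounds [3, 7, 11] | $sk^2$ | $k$ |

The algorithms and all proofs are in the appendix.

## 2 Related Work

**Private Regression with Noisy Gradients.** The guarantees in [11, 19, 22] are nearly linear in $d$ and polynomial in the condition number. Spectral analyses of particular methods include [8] for correlated noise and [3] for one-pass descent under power laws. Our algorithm combines GLMtron [15], shrinking clipping levels [22], random projection as used for private kernel regression [18], and recursive preconditioning [2, 16]. The new element is where the recursion stops.

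**Other Private Estimators.** Brown et al. [5] avoid the condition number in linear regression by adding noise whose covariance depends on the private data. Their method lies outside our class. Chen et al. [9] characterize design-dependent rates up to polynomial factors in $d$.

**Lower Bounds for Restricted Access.** Braverman et al. [4] and Menart and Nikolov [20] bound numbers of oracle calls, whereas we bound the sample size and allow any number of calls. Gaucher et al. [12] show that an unknown covariance makes private mean estimation harder. Our proof uses the van Trees inequality [13], a per-example decomposition of the score as in tracing arguments [7], and Maurey's sampling argument [21].

## 3 Preliminaries

**Notations.** We write $\|v\|_A^2=v^\top Av$. The letters $C,c$ denote positive constants that may change between lines. An algorithm is $(\varepsilon,\delta)$-DP if replacing one example increases the probability of any event by at most a factor $e^\varepsilon$, plus $\delta$.

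We observe $N\ge2$ independent examples $u_i=(x_i,y_i)$ with

$$y=f_*(x)+\xi,\qquad f_*(x)=\operatorname{ReLU}(x^\top w_*),\qquad H=\mathbb E[xx^\top].$$

The *linear model* has $f_*(x)=x^\top w_*$ instead. The excess risk of a predictor $f$ is $\frac12\mathbb E(f(x)-f_*(x))^2$.

**Assumption 3.1** (Data). The vectors $x$ and $-x$ have the same law, and $\mathbb Ee^{v^\top x}\le e^{C_0v^\top Hv}$ for all $v$, where $C_0\ge1$ is a fixed constant. Also $\mathbb E[\xi\mid x]=0$, $\mathbb Ee^{\xi^2/4\sigma^2}\le2$ and $\|w_*\|\le1$.

**Assumption 3.2** (Spectrum). The $i$-th largest eigenvalue of $H$ is at most $\lambda_i$, for a known sequence $\lambda_1\ge\dots\ge\lambda_d$. The eigenvectors are unknown.

**Definition 3.3** (Effective dimensions). Fix a level $0<\lambda\le\min\{\lambda_1,\sigma^2\}$. Put $s=\sigma^2/\lambda$, $k=\#\{i:\lambda_i\ge\lambda\}$ and

$$D(\theta)=\sum_i\min\{\lambda_i/\theta,1\},\qquad D=D(\lambda),\qquad D_{\rm cap}=\sum_i\min\{s\lambda_i/\lambda,\ s+i\}.$$

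Let $D_{\rm cap}^{\le k}$ be the last sum restricted to $i\le k$.

**Definition 3.4** (Gaussian learner). Fix a sampling rate $q\in(0,1]$ and numbers $c_{t,i}$ with $q^2\sum_tc_{t,i}^2\le\mu^2$ for every $i$. In round $t=1,\dots,T$, the learner uses earlier answers and its own randomness to choose vector-valued measurable functions $\phi_{t,i}$ with $\|\phi_{t,i}(\cdot)\|\le c_{t,i}$. It receives

$$o_t=\sum_{i=1}^Nb_{t,i}\,\phi_{t,i}(u_i)+\mathcal N(0,I),$$

where the $b_{t,i}$ are hidden independent Bernoulli$(q)$ variables. Finally it outputs a predictor. We call $\mu$ its *budget*.

**Remark 1.** Queries are measured in units of the noise, so $1/c_{t,i}$ is the noise multiplier. The definition includes DP-SGD [1], its momentum and Adam variants, private preconditioning, and Gaussian perturbation of sufficient statistics. It includes tree aggregation [14], with one round per node, and hence DP-TAGLMtron [10] with prescribed clipping levels. Standard accounting takes $\mu\asymp\varepsilon/\sqrt{\log(1/\delta)}$. The factor $q^2$ gives the learner credit for amplification by sampling.

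## 4 Proposed DP-PWGLMtron Algorithm

The partially whitened GLMtron (Algorithm 1) first projects the features at random to about $D$ dimensions. Let $\Sigma$ be their covariance after projection. The algorithm privately learns a matrix $P\asymp\Sigma+\theta I$, and then runs noisy descent on GLMtron residuals in the geometry of $P$.

The level $\theta\ge\lambda$ balances two requirements on $(N\mu)^2$. Learning $P$ costs about $D\cdot D(\theta)^2$, which decreases with $\theta$. The descent costs about $D\cdot D(\theta)\,s\theta/\lambda$, which increases with $\theta$. We take

$$\theta=\min\{\theta'\ge\lambda:\ D(\theta')\le s\theta'/\lambda\}.\tag{1}$$

**Theorem 4.1** (Privacy Guarantee). *DP-PWGLMtron is a Gaussian learner with $q=1$ and budget $\mu$. For $\varepsilon\le1$, $\delta\le1/e$ and $\mu=\varepsilon/(4\sqrt{\log(1/\delta)})$, it is $(\varepsilon,\delta)$-DP.*

**Theorem 4.2** (Utility Guarantee). *Let Assumptions 3.1 and 3.2 hold, let $\mu\le1$, and put $\Lambda=\log(eN\lambda_1/\lambda)$. If*

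$$N\ge C\Lambda^3N^\star,\qquad N^\star:=sD+\frac{\sqrt{D\,D_{\rm cap}}}{\mu},$$

*then DP-PWGLMtron runs in polynomial time and has excess risk at most $2\lambda$ with probability at least $0.9$. This holds in both models.*

**Remark 2.** The privacy term in [10, Theorem 4.2] is $\widetilde O(\Gamma^2D^{\rm pri}_{\rm eff}/(N\varepsilon)^2)$, where the squared clipping level $\Gamma^2$ is at least of order $\sigma^2\operatorname{tr}H$. At cutoff $\lambda$ we have $D^{\rm pri}_{\rm eff}\le D/\lambda$, with equality in order for power laws. This gives the first row of Table 1. Partial whitening replaces each term $s\lambda_i/\lambda$ in that row by $\min\{s\lambda_i/\lambda,s+i\}$.

## 5 Lower Bound for Gaussian Learners

We now show that the cap cannot be lowered. Let $c_0$ be a small absolute constant.

**Definition 5.1.** A Gaussian learner is *admissible* if $\mu^2\le c_0/\log k$ and one of the following holds:

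- $q=1$;
- $qN\ge k$ and all $c_{t,i}\le c_0/\log(k/\mu)$.

Under standard accounting, the condition on $\mu$ holds when $\delta\le1/k$ and $\varepsilon$ is below a constant.

**Theorem 5.2** (Lower Bound). *Suppose that $k\ge C$ and*

$$N\le c\left(sk+\frac1\mu\sqrt{\frac{k\,D_{\rm cap}^{\le k}}{\log k}}\right).$$

*For every admissible Gaussian learner, there is a jointly Gaussian linear model satisfying Assumptions 3.1 and 3.2 on which its excess risk is at least $c\lambda$ with probability at least $1/4$. If $\lambda\le\lambda_1/\log N$, there is also a ReLU model satisfying both assumptions with the same conclusion.*

**Remark 3.** Since $D_{\rm cap}^{\le k}\ge sk$ and $D_{\rm cap}=D_{\rm cap}^{\le k}+s(D-k)$, we have $D_{\rm cap}\le(D/k)D_{\rm cap}^{\le k}$. The thresholds in Theorems 4.2 and 5.2 therefore differ by at most $D/k$ times logarithms. They match when $\sum_{i>k}\lambda_i=O(k\lambda)$. This covers polynomial decay, and every sequence once $\lambda\le\lambda_d$.

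**Idea of the Proof.** We hide $j$ large directions in $\mathbb R^k$. Let $J$ be the derivative of a query's mean with respect to the signal. Bessel's inequality forces $J$ to be almost orthogonal to the large directions. Moreover, $J$ can be estimated from $j/4$ extra examples, which leave most of those directions hidden. An informative query therefore exhibits vectors nearly orthogonal to a random subspace.

Each such vector requires about $j$ nats of information, and the transcript carries only $O(N^2\mu^2/j)$ nats. So outside about $N^2\mu^2/j^2$ exceptional directions, the learner does no better than isotropic noise.

Reuse of examples adds a difficulty. The influence of an example depends on the noise added earlier, which the transcript does not reveal. Lemma D.3 removes this dependence by repeating the queries with fresh noise and applying a telescoping identity.

**Corollary 5.3.** *Under the conditions above, the sample complexity of reaching excess risk of order $\lambda$ is as follows, up to logarithms.*

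1. *If $\lambda_i=i^{-r}$ for a fixed $r>1$, and $\lambda=k^{-r}$, it is*
$$sk+\frac{k\sqrt s}{\mu}\Big(1+\frac ks\Big)^{\frac{r-1}{2r+2}}.$$
2. *If $\lambda_i=\kappa\lambda$ for $i\le j$ and $\lambda_i=\lambda$ for $j<i\le d$, it is*
$$sd+\frac1\mu\sqrt{sd^2+dj\min\{s\kappa,j\}}.$$

**Remark 4.** By part 2, up to $\sqrt{sd}$ outlying eigenvalues cost only logarithmic factors. At the other extreme, if $j\ge s\kappa$, isotropic noise is already optimal and preconditioning cannot help.

**Remark 5.** Take $s$ and $\varepsilon$ constant in part 1. For the decay rates $r=2$ and $r=3$ simulated in [10], the optimal sample sizes are $k^{7/6}$ and $k^{5/4}$. The isotropic bound gives $k^{3/2}$ and $k^2$.

On jointly Gaussian data, the projection in Appendix C.2 leaves a Gaussian linear model of dimension $\widetilde O(k)$ and approximation error $O(\lambda)$. The estimator of [5] learns an $m$-dimensional model of this kind to constant relative accuracy from $\widetilde O(m/\varepsilon^2)$ examples, which here is $\widetilde O(k)$. Admissible Gaussian learners are thus polynomially suboptimal for every $r>1$. The gap closes when $s\ge k$.

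## 6 Conclusions

For regularly decaying spectra, the capped dimension determines the privacy cost of ReLU and linear regression with Gaussian-noised sums. Up to logarithms, the best strategy is to whiten the top of the spectrum and pay for the rest.

## Limitations

The bounds differ by the factor $D/k$ for long, flat spectral tails. The lower bound concerns targets $\lambda\le\sigma^2$. It does not cover large budgets, amplification by shuffling, or sampling with expected batch size below $k$. The hard ReLU instance has one Rademacher coordinate in addition to its Gaussian ones. We report no experiments.

## A Algorithms

Here $\operatorname{clip}_\Gamma$ is projection onto the Euclidean (or Frobenius) ball of radius $\Gamma$, and $\theta$ is given by (1). Set

$$m=\lceil C(D+\Lambda)\rceil,\qquad T_1=\lceil\log_2(5\lambda_1/\lambda)\rceil,\qquad T_2=\lceil21\theta/\lambda\rceil,\qquad N_0=\lfloor N/(T_1+1)\rfloor.$$

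**Algorithm 1** DP-PWGLMtron

1. Draw $S\in\mathbb R^{m\times d}$ with independent $\mathcal N(0,1/m)$ entries, and put $\tilde x_i=Sx_i$.
2. Split the examples into blocks $0,\dots,T_1$ of size $N_0$. Compute $P$ from block $0$ by Algorithm 2. Set $v=0$.
3. For $e=1,\dots,T_1$, use block $e$ as follows.
   - Set $\omega=\max\{2^{1-e}\sqrt{\lambda_1},\sqrt\lambda\}$, $\Gamma=C\Lambda\omega\sqrt{sD(\theta)}$ and $\Delta_0=0$.
   - Put $\varrho_i=2(y_i-\operatorname{ReLU}(\tilde x_i^\top v))$. In the linear model, put $\varrho_i=y_i-\tilde x_i^\top v$.
   - For $t=0,\dots,T_2-1$, compute
   $$\ell_t=\frac1{N_0}\Big[\sum_i\operatorname{clip}_\Gamma\big(P^{-1/2}\tilde x_i(\varrho_i-\tilde x_i^\top\Delta_t)\big)+\mathcal N(0,T_2\Gamma^2\mu^{-2}I)\Big],$$
   $$\Delta_{t+1}=\Delta_t+P^{-1/2}\ell_t-\lambda P^{-1}(v+\Delta_t).$$
   - Set $v\leftarrow v+\Delta_{T_2}$.
4. Return the parameter $S^\top v$.

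**Algorithm 2** DP-Partial-Whitening

1. Set $P_0=(4\lambda_1+\theta)I$ and $\Gamma_0=C\Lambda D(\theta)$.
2. For $t=0,\dots,T_1-1$:
   - Form $\sum_i\operatorname{clip}_{\Gamma_0}(P_t^{-1/2}\tilde x_i\tilde x_i^\top P_t^{-1/2})$ and add independent $\mathcal N(0,T_1\Gamma_0^2/\mu^2)$ noise to each entry.
   - Symmetrize and divide by $N_0$ to obtain $W_t$.
   - Set $P_{t+1}=P_t^{1/2}(W_t+\frac14I)P_t^{1/2}+\theta I$. If this is not positive definite, return $I$.
3. Return $P=2P_{T_1}$.

## B Supporting Lemmas

We use the following standard facts, with $\tau\ge1$.

**Lemma B.1** ([17]). *Consider $m$ independent centered Gaussian vectors whose covariance has norm at most $1$ and trace at most $D$. If $m\ge C(D+\tau)$, their sample covariance has operator-norm error at most $1/2$ with probability $1-e^{-\tau}$.*

**Lemma B.2** ([23]).

1. *Let $x\in\mathbb R^m$ be sub-Gaussian as in Assumption 3.1, with covariance $\Sigma$. The sample covariance of at least $C(m+\tau)$ copies lies between $0.99\Sigma$ and $1.01\Sigma$ with probability $1-2e^{-\tau}$.*
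2. *For such $x$ and fixed $B\succeq0$, we have $x^\top Bx\le C\tau\operatorname{tr}(B\Sigma)$ with probability $1-2e^{-\tau}$.*
3. *An $m\times n$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt n+\tau$ with probability $1-e^{-\tau^2/2}$.*

**Lemma B.3** (Donsker–Varadhan). $\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^X$.

## C DP-PWGLMtron

### C.1 Privacy Guarantee

Each example belongs to one block. In units of the noise, it contributes either $T_1$ vectors of norm at most $\mu/\sqrt{T_1}$, or $T_2$ vectors of norm at most $\mu/\sqrt{T_2}$. The budget is therefore $\mu$.

Replacing an example changes each sum by at most twice its clipping level. By [6], the algorithm is $2\mu^2$-zero-concentrated DP, and hence $(2\mu^2+2\mu\sqrt{2\log(1/\delta)},\delta)$-DP. This proves Theorem 4.1. ∎

### C.2 Utility Guarantee

Below, "with high probability" means with failure probability $e^{-C\Lambda}$ for a large $C$. This permits union bounds over all examples and steps, because $T_1\le C\Lambda$ and $\theta/\lambda\le D\le N$.

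**The whitening level.** Put $\chi=s\theta/\lambda$, so that $D(\theta)\le\chi$. We claim that

$$D(\theta)^2\le\chi D(\theta)=\sum_i\min\{s\lambda_i/\lambda,\chi\}\le4D_{\rm cap}.\tag{2}$$

If $\theta=\lambda$, then $\chi=s$ and the claim is clear. Otherwise $\chi=D(\theta)$, so the sum equals $\chi^2$. The terms with $i\le\chi/2$ contribute at most $\chi^2/2$. Every other term is at most $2\min\{s\lambda_i/\lambda,i\}$. This proves (2).

Since $m\le C\Lambda D$, the hypothesis on $N$ gives

$$N_0\ge C\Lambda sm,\qquad(\mu N_0)^2\ge C\Lambda^3mD_{\rm cap},\tag{3}$$

with constants as large as needed.

**Projection.** Let $F=H^{1/2}S^\top$ and $\Sigma=F^\top F$. Apply Lemma B.1 to the covariance $H(H+\lambda I)^{-1}$. With high probability,

$$\tfrac12(H+\lambda I)\preceq FF^\top+\lambda I\preceq\tfrac32(H+\lambda I).$$

In particular $\|\Sigma\|\le2\lambda_1$. Write $\|\cdot\|_\lambda$ for $\|\cdot\|_{\Sigma+\lambda I}$. The ridge solution $v_*=(\Sigma+\lambda I)^{-1}SHw_*$ satisfies $\|v_*\|_\lambda^2\le\|w_*\|_H^2\le\lambda_1$ and

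$$\|S^\top v_*-w_*\|_H^2+\lambda\|v_*\|^2=\lambda\,w_*^\top H^{1/2}(FF^\top+\lambda I)^{-1}H^{1/2}w_*\le2\lambda.\tag{4}$$

We have $\mathbb EFF^\top=H$, and $A\mapsto\operatorname{tr}A(A+\theta I)^{-1}$ is concave. By Jensen's and Markov's inequalities, $\operatorname{tr}\Sigma(\Sigma+\theta I)^{-1}\le100D(\theta)$ with probability $0.99$.

Fix such an $S$. By Lemma B.2, with high probability every block covariance $\hat\Sigma_e$ lies between $0.99\Sigma$ and $1.01\Sigma$, and

$$\tilde x_i^\top(\Sigma+\theta I)^{-1}\tilde x_i\le C\Lambda D(\theta)\quad\text{for all }i.\tag{5}$$

**Whitening.** With high probability, the noise in each $W_t$ has operator norm at most $3\sqrt{mT_1}\,\Gamma_0/(\mu N_0)$. By (2) and (3), this is at most $1/4$. If $P_t\succeq\hat\Sigma_0+\theta I$, then (5) rules out clipping, and

$$\hat\Sigma_0+\theta I\preceq P_{t+1}\preceq\hat\Sigma_0+\theta I+\tfrac12P_t.$$

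Induction and $2^{-T_1}P_0\preceq\theta I$ give $1.98(\Sigma+\theta I)\preceq P\preceq6.06(\Sigma+\theta I)$.

**One epoch.** Suppose that $\Delta_*=v_*-v$ has $\|\Delta_*\|_\lambda\le\omega$. We show that the epoch reduces this bound to $\omega/2$.

Symmetry gives $\mathbb E[x\operatorname{ReLU}(x^\top w)]=Hw/2$ for every $w$. Hence, in both models, the vector $\hat g=N_0^{-1}\sum_i\tilde x_i\varrho_i-\lambda v$ has mean $(\Sigma+\lambda I)\Delta_*$. By (4), $\varrho_i$ is sub-Gaussian with scale $C(\sigma+\omega)\le C\sqrt s\,\omega$. Therefore

$$\mathbb E\|\hat g-\mathbb E\hat g\|^2_{(\Sigma+\lambda I)^{-1}}\le Cms\omega^2/N_0.$$

Put $B=\hat\Sigma_e+\lambda I$ and $\hat\Delta=B^{-1}\hat g$. By (3) and Markov's inequality, $\|\hat\Delta-\Delta_*\|_\lambda\le\omega/8$ except with probability $1/(100T_1)$.

Without clipping, the iteration reads

$$\Delta_{t+1}-\hat\Delta=(I-P^{-1}B)(\Delta_t-\hat\Delta)+\nu P^{-1/2}\mathcal N(0,I),\qquad\nu=\frac{\Gamma\sqrt{T_2}}{\mu N_0}.$$

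The matrix $A=P^{-1/2}BP^{-1/2}$ has eigenvalues in $[\lambda/(7\theta),1]$. So in the $B$-norm, the deterministic part never grows, and it shrinks by $e^{-3}$ in $T_2$ steps. Since $A\sum_t(I-A)^{2t}\preceq I$, the noise part has, with high probability, squared $B$-norm at most

$$C\nu^2m\le C\Lambda^2\omega^2m\,\chi D(\theta)/(\mu N_0)^2.$$

By (2) and (3), this is at most $\omega^2/100$. The unclipped iterates thus satisfy $\|\Delta_t\|_\lambda\le3\omega$ for all $t$, and $\|\Delta_{T_2}-\Delta_*\|_\lambda\le\omega/2$.

**No clipping occurs.** Consider the actual iteration, conditionally on the earlier blocks. If example $i$ were deleted from the sums, $\Delta_t$ would be independent of $x_i$. Then

$$|\tilde x_i^\top\Delta_t|\le C\sqrt\Lambda\,\|\Delta_t\|_\lambda\tag{6}$$

would hold with high probability. The likelihood ratio of the actual run to this modified run has second moment at most $e^{\mu^2}$. By Cauchy–Schwarz, (6) holds with high probability in the actual run as well.

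We also have $|\varrho_i|\le C\omega\sqrt{s\Lambda}$ with high probability. Together with (5) and (6), this shows that nothing is clipped while $\|\Delta_t\|_\lambda\le3\omega$. By induction on $t$, the actual and unclipped iterations coincide.

After the last epoch, $\|v-v_*\|_\lambda\le\sqrt\lambda/2$. Since ReLU is $1$-Lipschitz, (4) bounds the excess risk by $\frac12(\sqrt2+\frac12)^2\lambda\le2\lambda$. The failure probabilities sum to less than $0.1$. This proves Theorem 4.2. ∎

## D Lower Bound

### D.1 The Hard Instance

Let $c_1$ be a small constant. Fix $\rho\in(0,0.01]$, $\kappa\ge0$ and an integer $4\le j\le c_1k$. Draw a standard Gaussian matrix $G\in\mathbb R^{k\times j}$ and, independently, $\beta\sim\mathcal N(0,\rho I/k)$. An example is

$$y\sim\mathcal N(0,1),\qquad x=y\beta+\sqrt{\kappa/k}\,Gh+z,\tag{7}$$

where $h\in\mathbb R^j$ and $z\in\mathbb R^k$ are independent standard Gaussian vectors. Let $\mathbb E_u$ denote expectation over a fresh example, given $(G,\beta)$.

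Put $\Sigma_0=I+(\kappa/k)GG^\top$. The score of one example for $\beta$ is

$$\psi(u)=y\,\Sigma_0^{-1}(x-y\beta).$$

The coordinates of $\Sigma_0^{1/2}\psi$ have mean zero and are orthonormal.

**Proposition D.1.** *Consider an admissible learner, and suppose that one of the following holds:*

$$\text{(a) }N\le\frac{ck}\rho,\qquad\text{(b) }N^2\mu^2\le\frac{ck^2}\rho,\qquad\text{(c) }N^2\mu^2\le ckj\min\Big\{\frac\kappa\rho,\ j\Big\}.$$

*Then every unit vector $v$ computed from $G$ and the transcript satisfies $\mathbb E\langle v,\beta\rangle\le0.02\sqrt\rho$.*

Cases (a) and (b) correspond to known minimax bounds. The spectrum enters through (c).

Fix the learner's own randomness. If $q=1$, a round can be replaced by $n$ repetitions of its query divided by $\sqrt n$. We may therefore assume $c_{t,i}\le c_0/\log(k/\mu)$ in all cases.

For a sampling pattern $b\in\{0,1\}^T$, let $\Phi_i(u,b)=(b_t\phi_{t,i}(u))_{t\le T}$. Let $\Phi=\sum_i\Phi_i(u_i,b_i)$, where $b_i$ is the pattern of example $i$. The transcript $o^{(0)}$ is $\Phi$ plus standard Gaussian noise. For the analysis, we add two kinds of observations.

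- **Repetitions.** Let $R=\lceil\log_{16}k\rceil$, $a_0=a_R=1$, and $a_l=1/R$ for $0<l<R$. Put $\bar a_l=a_0+\dots+a_l\le3$. For $1\le l\le R$, let $o^{(l)}=\Phi+\mathcal N(0,I/a_l)$, with fresh noise.
- **Side examples.** Draw $p=\lfloor j/4\rfloor$ fresh pairs $(x'_n,y'_n)$ from (7), with $z$ replaced by $z/\sqrt2$.

The *view* $\mathcal V$ consists of $G$, the side examples, and $o^{(0)},\dots,o^{(R)}$. Let $\tau=\nabla_\beta\log p(\mathcal V\mid\beta)$ be its score, and set $\eta=10^{-4}$.

**Lemma D.2.** *The conclusion of Proposition D.1 holds if some function $0\preceq M\preceq I$ of $\mathcal V$ satisfies*

$$\mathbb E\operatorname{tr}M\ge(1-\eta)k,\qquad\mathbb E\|M\tau\|^2\le\eta^2k^2/\rho.$$

*Proof.* Let $\bar\beta=\mathbb E[\beta\mid\mathcal V]$. The posterior density is smooth, has Gaussian tails, and has logarithmic gradient $\tau-k\beta/\rho$. Integration by parts and Cauchy–Schwarz give

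$$\mathbb E\operatorname{tr}M=\mathbb E\big[(\beta-\bar\beta)^\top M(k\beta/\rho-\tau)\big]\le\big(\mathbb E\|\beta-\bar\beta\|^2\big)^{1/2}(1+\eta)k/\sqrt\rho.$$

Hence $\mathbb E\|\bar\beta\|^2=\rho-\mathbb E\|\beta-\bar\beta\|^2\le4\eta\rho$. Finally, $\mathbb E\langle v,\beta\rangle=\mathbb E\langle v,\bar\beta\rangle\le0.02\sqrt\rho$. ∎

### D.2 The Influence of One Example

Fix $i$. Let $\mathbb P_i$ and $\mathbb E_i$ refer to the experiment in which example $i$ is deleted from all sums. Define

$$g_l=o^{(l)}-\sum_{i'\ne i}\Phi_{i'}(u_{i'},b_{i'}).$$

Under $\mathbb P_i$, this is the noise in $o^{(l)}$. For $\alpha\in\mathbb R$, put

$$F_l(\alpha)=\exp\Big(\alpha\langle\Phi_i(u,b),g_l\rangle-\frac{\alpha^2}{2a_l}\|\Phi_i(u,b)\|^2\Big).$$

With $\mathbb E_b$ averaging over a fresh pattern, let

$$L(u)=\mathbb E_b\prod_{l=0}^RF_l(a_l),\qquad Z_i=\mathbb E_uL(u).$$

On all variables other than $b_i$, the true law $\mathbb P$ has density $L(u_i)$ with respect to $\mathbb P_i$.

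**Lemma D.3.** *There is a decomposition $L(u)-1=\sum_{l=0}^RU_l(u)$ with the following properties.*

1. *For $l\ge1$, $U_l(u)$ depends only on $u$, on $o^{(0)},\dots,o^{(l)}$, and on $g_{>l}=(g_{l+1},\dots,g_R)$.*
2. *For fixed $u$, conditionally on $(G,\beta)$, we have $\mathbb E_iU_l(u)^2\le C\mu^216^{l-R}$ and $\mathbb E_iU_l(u)^4\le Ck^2$.*

*Moreover, suppose that $X\ge0$ does not involve $b_i$ and that $\mathbb E_iX^2\le k^3$. Then*

$$\max\big\{\mathbb EX-2\mathbb E_iX,\ \ \mathbb E_iX-2\mathbb EX,\ \ \mathbb E_i[X/Z_i]-2\mathbb E_iX\big\}\le\mu^2/k^2.\tag{8}$$

*Proof.* **Decomposition.** Write $F_l=F_l(a_l)$ and $\hat F_l=F_l(-\bar a_{l-1})$. Define

$$U_0=\mathbb E_b\Big[F_0\prod_{n\ge1}(F_n-\hat F_n)\Big],\qquad U_l=\mathbb E_b\Big[F_0\cdots F_{l-1}\hat F_l\prod_{n>l}(F_n-\hat F_n)\Big]\quad(l\ge1),$$

and then subtract $1$ from $U_R$. The sum telescopes to $L-1$. The product $F_0\cdots F_{l-1}\hat F_l$ involves the vectors $g_n$ only through

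$$\sum_{n<l}a_n(g_n-g_l)=\sum_{n<l}a_n(o^{(n)}-o^{(l)}).$$

This proves part 1.

**Moments of likelihood ratios.** For a vector $\alpha$, let $L_\alpha=\mathbb E_b\prod_lF_l(\alpha_l)$ and $|\alpha|^2=\sum_l\alpha_l^2/a_l$. Then $L_\alpha=\prod_t(1+q(e^{\zeta_t}-1))$. Under $\mathbb P_i$, given the earlier rounds and their repetitions, $\zeta_t\sim\mathcal N(-v_t/2,v_t)$ with $v_t\le|\alpha|^2c_{t,i}^2$.

For $|n|\ge2$, Taylor's theorem gives

$$(1+q(e^\zeta-1))^n\le1+nq(e^\zeta-1)+n^2q^2(e^\zeta-1)^2e^{2|n\zeta|}.$$

If $n^2v_t\le1$, the conditional mean of the right side at $\zeta=\zeta_t$ is at most $1+Cn^2q^2v_t$. Hence

$$\mathbb E_iL_\alpha^n\le\exp(Cn^2|\alpha|^2\mu^2)\qquad\text{whenever }n^2|\alpha|^2\max_tc_{t,i}^2\le1.\tag{9}$$

Each $U_l$ is a signed sum of at most $2^R$ ratios $L_\alpha$ with $|\alpha|^2\le CR^2$. By admissibility, $\mathbb E_iU_l^4\le16^Re^{CR^2\mu^2}\le Ck^2$. Also $U_R=L_\alpha-1$ with $|\alpha|^2\le6$, so $\mathbb E_iU_R^2\le C\mu^2$.

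**Second moments for $l<R$.** Write $U_l^2$ as an average over two independent patterns $b,b'$, using primes for the factors that involve $b'$. Put

$$Y=\langle\Phi_i(u,b),\Phi_i(u,b')\rangle,\qquad\bar Y=\sum_tb_tb_t'c_{t,i}^2,$$

so that $0\le Y\le\bar Y$. Integrating out $g_n$, for $n\ge1$, turns $F_n(\alpha)F_n'(\alpha')$ into $e^{\alpha\alpha'Y/a_n}$. It therefore turns $(F_n-\hat F_n)(F_n'-\hat F_n')$ into

$$e^{a_nY}+e^{\bar a_{n-1}^2Y/a_n}-2e^{-\bar a_{n-1}Y},$$

which lies between $0$ and $(9\bar Y/a_n)e^{9\bar Y/a_n}$. Integrating round by round gives $\mathbb E_i[F_0F_0']\le e^{\bar Y}$. With $n=R-l$, and using $9R\bar Y\le e^{288R\bar Y}/32$, we obtain

$$\mathbb E_iU_l^2\le\mathbb E\big[9\bar Y(9R\bar Y)^{n-1}e^{21Rn\bar Y}\big]\le9\cdot32^{1-n}\,\mathbb E\big[\bar Ye^{309Rn\bar Y}\big].$$

The products $b_tb_t'$ are independent Bernoulli$(q^2)$ variables. So $\mathbb E[\bar Ye^{\gamma\bar Y}]\le e\mu^2e^{2\gamma\mu^2}$ whenever $\gamma\max_tc_{t,i}^2\le1$. For $\gamma=309Rn$, admissibility gives this condition and also $e^{2\gamma\mu^2}\le2^n$. Part 2 follows.

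**Proof of (8).** Apply (9) to $L$ with $n=\pm60\log(k/\mu)$. By Markov's inequality, $\mathbb P_i(L(u_i)\notin[1/2,2])\le2(\mu/k)^{20}$. By Jensen's inequality, the same bound holds for $\mathbb P_i(Z_i<1/2)$.

Outside these events, the three comparisons hold with factor $2$. On them, use Hölder's inequality and the bounded fourth moments of $L(u_i)$ and $1/Z_i$. The contribution is at most $Ck^{3/2}(\mu/k)^5\le\mu^2/k^2$. ∎

Now define

$$J_{i,l}=\mathbb E_u[\psi(u)U_l(u)],\qquad\hat J_{i,l}=\frac{\sqrt2}p\sum_{n=1}^py_n'\,\mathbb E_z\big[z\,U_l(x_n'+z/\sqrt2,\ y_n')\big],$$

where $z\sim\mathcal N(0,I_k)$. Regard these as $\mathbb R^k$-valued functions of $g_{>l}$. For such a function $J$, the notations $JJ^\top$ and $\|BJ\|_F^2$ include integration over independent $g_n\sim\mathcal N(0,I/a_n)$ for $n>l$.

For $l\ge1$, the function $\hat J_{i,l}$ is determined by $o^{(0)},\dots,o^{(l)}$ and the side examples. Computing it requires neither $G$ nor $\beta$.

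**Lemma D.4.** *Under both $\mathbb P$ and $\mathbb P_i$,*

$$\mathbb E\|\Sigma_0^{1/2}J_{i,l}\|_F^2\le C\mu^216^{l-R},\qquad\mathbb E\Big[\Big(1+\frac{\|G\|^2}k\Big)\|\hat J_{i,l}-J_{i,l}\|_F^2\Big]\le\frac{C\mu^216^{l-R}}j.$$

*Proof.* Work first under $\mathbb P_i$. Bessel's inequality gives $\|\Sigma_0^{1/2}J_{i,l}\|^2\le\mathbb E_uU_l^2$ for each $g_{>l}$. The first bound follows from Lemma D.3.

The pair $u=(x_n'+z/\sqrt2,y_n')$ has law (7), and $\mathbb E[\sqrt2\,y_n'z\mid u]=\psi(u)$. So $\hat J_{i,l}$ averages $p$ conditionally independent unbiased estimates of $J_{i,l}$. By Bessel's inequality in $z$, each has second moment at most $2\mathbb E_u[y^2U_l^2]$. Lemma D.3 and $\mathbb E\|G\|^2\le Ck$ give the second bound.

The same inequalities, with the fourth-moment bound on $U_l$, show that both random quantities have second moment at most $Ck^2$. Thus (8) transfers the bounds to $\mathbb P$. ∎

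### D.3 Few Exceptional Directions

Assume (c), and put $\vartheta=c_1j\min\{\kappa,j\}$. For $0\le l\le R$, define

$$A_l=\frac\vartheta{N\mu^2}\sum_{i=1}^N\sum_{n=1}^l4^{R-n}\hat J_{i,n}\hat J_{i,n}^\top,\qquad M_l=(I+A_l)^{-1}.$$

Write $A=A_R$ and $M=M_R$.

**Lemma D.5.** $\mathbb E\operatorname{tr}(I-M)\le\eta k$.

*Proof.* We have $GG^\top\preceq(k/\kappa)\Sigma_0$. Writing $\hat J=J+(\hat J-J)$ and applying Lemma D.4 gives

$$\mathbb E\operatorname{tr}(G^\top AG)\le C\vartheta(k/\kappa+k/j)\le Cc_1jk.\tag{10}$$

Draw uniform indices $I_1,\dots,I_p$ from $\{1,\dots,N\}$, independently of everything else, and set

$$\hat\Phi=\Big(\frac{qN}p\sum_{n=1}^p\phi_{t,I_n}(u_{I_n})\Big)_{t\le T}.$$

Compare both $\Phi$ and $\hat\Phi$ with the vector $(q\sum_i\phi_{t,i}(u_i))_t$. The mean squared distances are at most $(1-q)N\mu^2/q$ and $N^2\mu^2/p$, respectively. Since $q=1$ or $qN\ge k$, we get $\mathbb E\|\Phi-\hat\Phi\|^2\le CN^2\mu^2/j$.

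Let $\mathbb Q$ be the experiment in which the answers and their repetitions are generated, round by round, with $\hat\Phi$ in place of $\Phi$. The chain rule gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac{\bar a_R}2\,\mathbb E\|\Phi-\hat\Phi\|^2\le CN^2\mu^2/j.\tag{11}$$

Under $\mathbb Q$, the matrix $A$ depends on $G$ only through $2p$ vectors $Gh$. These come from the side examples and from $u_{I_1},\dots,u_{I_p}$. Condition on those vectors and on all underlying randomness other than $G$. Then $A$ is fixed, while $G$ remains standard Gaussian on a subspace of $\mathbb R^j$ of dimension at least $j/2$. Consequently,

$$\mathbb E_{\mathbb Q}\exp\Big(\frac j4\log\det(I+A)-\frac12\operatorname{tr}(G^\top AG)\Big)\le1.$$

Lemma B.3, (10), (11) and (c) now yield

$$\mathbb E\log\det(I+A)\le CN^2\mu^2/j^2+Cc_1k\le\eta k$$

for small $c_1$ and $c$. Finally, $\operatorname{tr}(I-M)\le\log\det(I+A)$. ∎

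**Proof of Proposition D.1.** The score decomposes as

$$\tau=\tau_{\rm side}+\sum_i\mathbb E[\psi(u_i)\mid\mathcal V,\beta],\qquad\mathbb E\|\tau_{\rm side}\|^2\le2pk\le c_1k^2.$$

In case (a), take $M=I$. Then $\mathbb E\|\tau\|^2\le c_1k^2+Nk$, and Lemma D.2 applies.

For the other cases, condition further on the examples and patterns with index different from $i$. The posterior of $u_i$ then has density $L/Z_i$ relative to (7). So the conditional mean of $\psi(u_i)$ is $m_i/Z_i$, where

$$m_i=\mathbb E_u[\psi(u)(L(u)-1)]=\sum_{l=0}^RJ_{i,l}(g_{>l}).$$

The law of the conditioning variables has density $Z_i$ relative to $\mathbb P_i$. Also $\mathbb E_i\|m_i\|^4\le C$, by Bessel's inequality and (9). Hence Jensen's inequality and (8) give, for any function $0\preceq M\preceq I$ of $\mathcal V$,

$$\mathbb E\big\|M\,\mathbb E[\psi(u_i)\mid\mathcal V,\beta]\big\|^2\le\mathbb E_i\frac{\|Mm_i\|^2}{Z_i}\le2\mathbb E_i\|Mm_i\|^2+\frac{\mu^2}{k^2}.\tag{12}$$

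In case (b), take $M=I$. By Lemma D.4, the right side is at most $C\mu^2$. So $\mathbb E\|\tau\|^2\le2c_1k^2+CN^2\mu^2$, and Lemma D.2 applies.

In case (c), take $M=M_R$, and note that $M^2\preceq M_l$ for every $l$. Under $\mathbb P_i$, the noises $g_{>l}$ are independent of $M_l$ and of the function $J_{i,l}$. Therefore

$$\mathbb E_i\|MJ_{i,l}(g_{>l})\|^2\le\mathbb E_i\|M_l^{1/2}J_{i,l}\|_F^2.$$

For $l=0$, this is at most $C\mu^2/k$. For $l\ge1$, replace $J_{i,l}$ by $\hat J_{i,l}$ using Lemma D.4, and return to $\mathbb P$ using (8). The square root of (12) is then at most

$$2\sum_{l=1}^R\big(\mathbb E\|M_l^{1/2}\hat J_{i,l}\|_F^2\big)^{1/2}+\frac{C\mu}{\sqrt j}.$$

By the definition of $A_l$,

$$\sum_i\|M_l^{1/2}\hat J_{i,l}\|_F^2\le\frac{N\mu^2}\vartheta4^{l-R}\operatorname{tr}(M_lA_l)\le\frac{N\mu^2k}\vartheta4^{l-R}.$$

Sum over $i$ by Cauchy–Schwarz, and use $1/j\le k/\vartheta$. This gives

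$$\big(\mathbb E\|M\tau\|^2\big)^{1/2}\le\sqrt{c_1}\,k+CN\mu\sqrt{k/\vartheta}.$$

Condition (c) implies $N^2\mu^2\le(c/c_1)k\vartheta/\rho$. Choosing $c_1$ small and then $c$ small makes the right side at most $\eta k/\sqrt\rho$. Lemmas D.5 and D.2 complete the proof. ∎

### D.4 Proof of Theorem 5.2

**From correlation to risk.** In (7), the regression parameter is

$$w_*=\frac{\Sigma_0^{-1}\beta}{1+\beta^\top\Sigma_0^{-1}\beta}.$$

Let $\mathcal E$ be the event that $\|G\|\le3\sqrt k$, that $0.9\rho\le\|\beta\|^2\le1.1\rho$, and that the projection of $\beta$ onto the range of $G$ has norm at most $0.1\|\beta\|$. For large $k$ and small $c_1$, we have $\mathbb P(\mathcal E)\ge0.999$. On $\mathcal E$, $\|w_*-\beta\|\le0.12\|\beta\|$.

Let $f$ be the learner's predictor, and let $x^\top w_f$ be its best linear approximation under $\mathcal N(0,\Sigma_0)$. The vector $w_f$ is determined by $G$ and the transcript. The true density of $x$ is at least $(1+\|\beta\|^2)^{-1/2}$ times that of $\mathcal N(0,\Sigma_0)$. Since $\Sigma_0\succeq I$,

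$$\|w_f-w_*\|^2\le(1+\|\beta\|^2)^{1/2}\,\mathbb E_u(f(x)-x^\top w_*)^2.$$

Let $\pi$ be the probability that $\mathcal E$ holds and the last expectation is at most $0.05\rho$. On that event, $\|w_f-\beta\|\le0.36\|\beta\|$. So $v=w_f/\|w_f\|$ has $\langle v,\beta\rangle\ge0.88\sqrt\rho$ there. Where $v$ is undefined, choose it arbitrarily.

Proposition D.1, with Cauchy–Schwarz on the complement, gives $0.88\pi-\sqrt{1-\pi}\le0.02$. Hence $\pi<0.7$. The same holds after averaging over the learner's randomness. So for some fixed $(G,\beta)\in\mathcal E$, the mean squared error exceeds $0.05\rho$ with probability at least $0.29$.

**Parameters.** We apply this in dimension $k-1$, with $\rho=1/(100s)$. Let $i_*\le k$ maximize $i\min\{s\lambda_i/\lambda,i\}$, and call the maximum $W$. Summing the harmonic series gives

$$D_{\rm cap}^{\le k}\le sk+W(1+\log k).$$

If $c_1(i_*-1)\ge4$, take $j=\lfloor c_1(i_*-1)\rfloor$ and $\kappa=\lambda_{i_*}/\lambda$. Otherwise $W\le C$, and we take $j=4$ and $\kappa=0$. In both cases, the hypothesis on $N$ implies one of (a), (b) and (c).

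**The linear model.** Multiply the features by $\sqrt\lambda/4$ and the labels by $\sigma$, and pad with zero coordinates. On $\mathcal E$, the top $j$ eigenvalues are at most $\lambda(2+9\kappa)/16\le\max\{1,\kappa\}\lambda$, and the others are at most $\lambda$. The noise variance is at most $\sigma^2$. The parameter satisfies $\|w_*\|\le1/2$ and $\|w_*\|_H^2\le0.011\lambda$. Both assumptions therefore hold, and the error threshold becomes $0.05\rho\sigma^2=\lambda/2000$.

**The ReLU model.** Add an independent feature $x_0$, uniform on $\{\pm\sqrt{\lambda_1}\}$, with coefficient $1/2$. Let the label be

$$\operatorname{ReLU}(x_0/2+x^\top w_*)+\mathbb 1[x_0>0]\,\xi,$$

where $\xi$ is the noise of the linear model. There are $k$ nonzero eigenvalues, and $j+1\le i_*$ when $\kappa>0$. So both assumptions still hold.

A linear learner can simulate these data. It draws the signs itself, uses the label $y+\sqrt{\lambda_1}/2$ for a positive sign, and uses $0$ for a negative sign. The simulation is exact unless $|x_i^\top w_*|>\sqrt{\lambda_1}/2$ for some $i$. Since $\lambda\le\lambda_1/\log N$, this has probability at most $2N^{-10}<0.01$.

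Given the ReLU learner's output $f$, the linear learner returns $f(\sqrt{\lambda_1},\cdot)-\sqrt{\lambda_1}/2$. For a positive sign, the ReLU regression function differs from $\sqrt{\lambda_1}/2+x^\top w_*$ by at most $0.011\lambda N^{-11}$ in mean square. An excess risk below $c\lambda$ would thus give mean squared error below $\lambda/2000$ in the linear model. The ReLU learner therefore fails with probability at least $0.28$. ∎

### D.5 Specific Spectra

**Proof of Corollary 5.3.** For $\lambda_i=i^{-r}$ we have $D\asymp k$ and

$$D_{\rm cap}\asymp sk+\sum_{i\le k}\min\{s(k/i)^r,\ i\}.$$

If $s\ge k$, the first term dominates. Otherwise the two arguments of the minimum cross at $i_0=(sk^r)^{1/(r+1)}\le k$. The sum then has order $i_0^2=sk(k/s)^{(r-1)/(r+1)}$.

In part 2, $D=k=d$ and $D_{\rm cap}\asymp sd+j\min\{s\kappa,j\}$. Both parts now follow from Theorems 4.2 and 5.2 and Remark 3. ∎
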